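\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{Covariance Operator Estimation:\\ A Short Proof by Pointwise Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the moment bounds of Al-Ghattas, Chen, Sanz-Alonso, and Waniorek for thresholded estimation of sparse covariance operators. The proof uses the sample covariance function at only one pair of points at a time, so that a chi-squared tail bound takes the place of generic chaining. The resulting inequality is at least as sharp as the original one unless the field is nearly constant in space. For nearly constant fields, we show that the original inequality can fail, and that ours recovers it in every case where it is true. As an application, we rederive the logarithmic sample complexity of thresholding at small correlation lengthscale.
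\end{abstract}

\section{Introduction}\label{sec:intro}

This paper revisits the main theorem of Al-Ghattas, Chen, Sanz-Alonso, and Waniorek \cite[Theorem 2.2]{ACSW}. Given $N$ independent copies of a Gaussian random field with an approximately sparse covariance, they threshold the sample covariance function at a level computed from the suprema of the observed fields. Their theorem bounds every moment of the resulting operator norm error, for every sample size. It extends to function space the matrix theory of \cite{BL,CZ}, and it was complemented by a minimax lower bound in \cite{ACSW2}.

Our first contribution is a proof that needs no empirical process theory. The argument in \cite{ACSW} bounds the operator norm of the error by its largest row integral. This places a supremum over the domain inside the expectation, which is then controlled using Mendelson's theorems on product and multiplier processes \cite{Mendelson} and Talagrand's majorizing measure theorem \cite{Talagrand}. The later analysis of adaptive thresholding in \cite{AS} also rests on uniform bounds obtained by chaining. We apply the row integral bound only to the part of the error that is dominated by the true kernel, and we measure the remainder in Hilbert--Schmidt norm. Expectation then commutes with integration over the domain, and a scalar tail bound suffices. This way of splitting the error is adapted from the matrix argument of Cai and Zhou \cite[Section 4]{CZ}. Our observation is that it carries over to the continuum, and to thresholds that depend arbitrarily on the data, with no uniform estimate at all.

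Our second contribution is to determine when the inequality stated in \cite{ACSW} is valid. It follows at once from our bound if the expected supremum of the field is at least $1/10$, and it also holds for all fields if the sparsity exponent satisfies $q\ge 1/2$. In the remaining case it needs a correction: it is false for a spatially constant field. We give a necessary and sufficient condition for it to hold, and our bound implies it whenever this condition is met.

Our third contribution is a short derivation of the small lengthscale result \cite[Theorem 2.8]{ACSW}, which is unaffected by the correction. Here a comparison with a grid replaces the computation of an entropy integral.

Section \ref{sec:main} presents the results. Section \ref{sec:proof} contains the entire proof of the moment bound. Sections \ref{sec:constant} and \ref{sec:lengthscale} treat nearly constant fields and small lengthscales, and Section \ref{sec:conclusions} concludes. Statements and numbering from \cite{ACSW} refer to its arXiv version.

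\medskip
\noindent\textbf{Notation}\quad
We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\lesssim_p b$ if $C$ may depend on $p$ only. The symbol $\asymp$ stands for inequalities in both directions. Minimum and maximum are denoted by $\wedge$ and $\vee$, and $a_+:=a\vee0$. The operator norm on $L^2(D)$ is $\|\cdot\|$, and $\|X\|_p:=(\E|X|^p)^{1/p}$ for a real random variable $X$.

\section{Main Results}\label{sec:main}

Subsection \ref{ssec:main1} states the moment bound and compares it with that of \cite{ACSW}. Subsection \ref{ssec:main2} completes the comparison for nearly constant fields, and Subsection \ref{ssec:main3} gives the application to small lengthscales.

\subsection{Thresholded Estimation of Covariance Operators}\label{ssec:main1}

We work under the hypotheses of \cite[Assumption 2.1]{ACSW}.

\begin{assumption}\label{ass:main}
The fields $u,u_1,\dots,u_N$ on $D=[0,1]^d$ are independent, identically distributed, real, centered, Gaussian, and almost surely continuous. Their covariance function $k(x,y):=\E[u(x)u(y)]$ satisfies:
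\begin{enumerate}[label=(\roman*)]
\item $\sup_{x\in D}k(x,x)=1$;
\item $\sup_{x\in D}\int_D|k(x,y)|^q\,dy\le R_q^q$ for some $q\in(0,1)$ and $R_q>0$. \qed
\end{enumerate}
\end{assumption}

For a threshold $\tau\ge0$, let
\[
\widehat k(x,y):=\frac1N\sum_{n=1}^Nu_n(x)u_n(y),
\qquad
\widehat k_\tau:=\widehat k\,\one\{|\widehat k|\ge\tau\}.
\]
The integral operators on $L^2(D)$ with kernels $k$, $\widehat k$, and $\widehat k_\tau$ are denoted by $\CC$, $\widehat\CC$, and $\widehat\CC_\tau$. The expected supremum and its empirical version are
\[
m:=\E\Big[\sup_{x\in D}u(x)\Big]\ge0,
\qquad
\widehat m:=\frac1N\sum_{n=1}^N\sup_{x\in D}u_n(x).
\]

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:main}, let $1\le c_0\le\sqrt N$ and define
\[
\rho_N:=c_0\Big[\frac1N\vee\frac{m}{\sqrt N}\vee\frac{m^2}{N}\Big],
\qquad
\widehat\rho_N:=c_0\Big[\frac1N\vee\frac{\widehat m}{\sqrt N}\vee\frac{\widehat m^2}{N}\Big].
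\]
For every $p\ge1$, and with $c=1/2048$,
\begin{equation}\label{eq:new}
\big[\E\|\widehat\CC_{\widehat\rho_N}-\CC\|^p\big]^{\frac1p}
\lesssim_p R_q^q\rho_N^{1-q}+\frac1{\sqrt N}\,e^{-\frac cpN(\rho_N\wedge\rho_N^2)}.
\end{equation}
\end{theorem}

The hypotheses, the estimator, and the ranges of $N$, $c_0$, and $p$ are those of \cite[Theorem 2.2]{ACSW}, where the conclusion reads
\begin{equation}\label{eq:old}
\big[\E\|\widehat\CC_{\widehat\rho_N}-\CC\|^p\big]^{\frac1p}
\lesssim_p R_q^q\rho_N^{1-q}+\rho_N\,e^{-\frac cpN(\rho_N\wedge\rho_N^2)}.
\end{equation}
If $m\ge1/10$, then $N^{-1/2}\le10\rho_N$, and so \eqref{eq:new} implies \eqref{eq:old}. In fact, the ratio of the prefactors $\rho_N$ and $N^{-1/2}$ is at least $c_0m$. The case $m<1/10$ is settled in Subsection \ref{ssec:main2}.

\begin{remark}\label{rem:deterministic}
The supremum of the field enters our proof only because it is part of the definition of $\widehat\rho_N$. Proposition \ref{prop:any} below applies to any threshold. For example, let $\ell:=1\vee\log(R_q^{-q})$ and suppose that $N\ge128\,\ell$. Taking $p=1$ and $\tau=t=\sqrt{128\,\ell/N}$ in that proposition gives
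\[
\E\|\widehat\CC_\tau-\CC\|\lesssim R_q^q\tau^{1-q}+\frac{e^{-\ell}}{\sqrt N}
\lesssim R_q^q\Big(\frac{\ell}{N}\Big)^{\frac{1-q}2}.
\]
Thus, when $R_q^q$ is known, there is an error bound that does not involve $m$. \qed
\end{remark}

\subsection{Nearly Constant Fields}\label{ssec:main2}

When $m$ is small, the values of the field are strongly correlated across the whole domain, and no choice of threshold improves on the rate $N^{-1/2}$.

\begin{theorem}\label{thm:constant}
Under Assumption \ref{ass:main}, suppose that $m<1/10$. Then $k\ge1/2$ on $D\times D$, and every threshold $\tau\ge0$, random or not, satisfies
\[
\E\|\widehat\CC_\tau-\CC\|\ge\frac1{12\sqrt N}-\frac1N.
\]
\end{theorem}

\begin{corollary}\label{cor:range}
Fix $p\ge1$, and consider any family of fields and parameters $(q,R_q,N,c_0)$ allowed in Theorem \ref{thm:main}. Inequality \eqref{eq:old} holds uniformly over the family if and only if
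\begin{equation}\label{eq:condition}
\sqrt N\,R_q^q\rho_N^{1-q}\ \text{ is bounded away from zero over the members with } m<1/10.
\end{equation}
In particular, \eqref{eq:old} holds with a constant depending only on $p$ whenever $m\ge1/10$ or $q\ge1/2$.
\end{corollary}

The sufficiency of \eqref{eq:condition} is immediate from \eqref{eq:new}. Theorem \ref{thm:main} therefore contains \eqref{eq:old} throughout its range of validity. Theorem \ref{thm:constant} and Corollary \ref{cor:range} are proved in Section \ref{sec:constant}.

\begin{remark}\label{rem:counterexample}
Condition \eqref{eq:condition} can fail. Let $u(x)=g$ for all $x$, where $g$ is a standard Gaussian variable, and take $R_q=c_0=1$. Then $m=0$ and $\rho_N=1/N$. The right-hand side of \eqref{eq:old} is at most $2N^{-(1-q)}$, while the left-hand side is at least of order $N^{-1/2}$. Hence \eqref{eq:old} is false for this field when $q<1/2$.

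The discrepancy can be traced to \cite[Proposition 3.1]{ACSW}, whose upper bound on $\sup|\widehat k-k|$ vanishes in this example. The complexity in \cite[Definition 1.7 and Theorem 1.13]{Mendelson} includes a term for the radius of the function class, and this term is not controlled by $m$ when $m$ is small. \qed
\end{remark}

\subsection{Small Lengthscale Regime}\label{ssec:main3}

We next specialize to isotropic fields indexed by a lengthscale $\lambda\in(0,1]$.

\begin{assumption}\label{ass:lengthscale}
The covariance function is $k(x,y)=K(|x-y|/\lambda)$, where $K:[0,\infty)\to(0,1]$ is nonincreasing, does not depend on $\lambda$, and satisfies $K(0)=1$. Writing $I_r:=\int_{\R^d}K(|z|)^r\,dz$, we have $I_q<\infty$. \qed
\end{assumption}

\begin{theorem}\label{thm:lengthscale}
Under Assumptions \ref{ass:main} and \ref{ass:lengthscale}, there are a universal constant $c_*\ge1$ and a constant $\lambda_0=\lambda_0(K,d)>0$ with the following property. Let $\lambda<\lambda_0$, $c_0\ge c_*$, $N\ge4c_0^2\log(\lambda^{-d})$, and $\tau:=c_0\widehat m_+/\sqrt N$. Then $\|\CC\|\asymp I_1\lambda^d$ and
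\begin{equation}\label{eq:lengthscale}
\frac{\E\|\widehat\CC_\tau-\CC\|}{\|\CC\|}
\lesssim\frac{I_q}{I_1}\bigg(\frac{c_0^2\log(\lambda^{-d})}{N}\bigg)^{\frac{1-q}2}.
\end{equation}
\end{theorem}

This is the thresholding bound of \cite[Theorem 2.8]{ACSW}, with the constant $I_q/I_1$ identified in \cite[Remark 2.9]{ACSW} and with the dependence of $\lambda_0$ on the kernel made explicit. Taking the positive part of $\widehat m$ does not change the estimator. For comparison, Koltchinskii and Lounici \cite{KL} proved that
\[
\frac{\E\|\widehat\CC-\CC\|}{\|\CC\|}\asymp\sqrt{\frac{r(\CC)}N}\vee\frac{r(\CC)}N,
\qquad r(\CC):=\frac{\operatorname{Tr}(\CC)}{\|\CC\|}.
\]
Here $\operatorname{Tr}(\CC)=1$, so $r(\CC)\asymp\lambda^{-d}/I_1$. We thus recover the conclusion of \cite{ACSW} that thresholding lowers the required sample size from order $\lambda^{-d}$ to order $\log(\lambda^{-d})$.

\section{Thresholded Estimation of Covariance Operators}\label{sec:proof}

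In this section we prove Theorem \ref{thm:main}, with Assumption \ref{ass:main} in force throughout. We use two textbook facts. The first is the chi-squared tail bound \cite[Section 2.1.3]{Wainwright}: if $NS\sim\chi_N^2$, then
\begin{equation}\label{eq:chi}
\PP\big[|S-1|>t\big]\le2e^{-N(t\wedge t^2)/8},\qquad t>0.
\end{equation}
The second is Gaussian concentration \cite[Theorems 5.5 and 5.8]{BLM}: if $Z$ is the supremum of an almost surely continuous centered Gaussian field on a compact set, with all variances at most one, then $Z$ is integrable and
\begin{equation}\label{eq:gauss}
\E\,e^{\theta(Z-\E Z)}\le e^{\theta^2/2},\qquad\theta\in\R.
\end{equation}

\subsection{Covariance Function Estimation}

Set $\Delta:=|\widehat k-k|$. The following estimate at a fixed pair of points is all that we need to know about the sample covariance function.

\begin{lemma}\label{lem:pointwise}
For all $x,y\in D$, $t>0$, and $p\ge1$,
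\[
\PP\big[\Delta(x,y)>t\big]\le4e^{-N(t\wedge t^2)/8},
\qquad
\|\Delta(x,y)\|_p\lesssim_pN^{-1/2}.
\]
\end{lemma}

\begin{proof}
Write $u(x)u(y)=v_1^2-v_2^2$, where $v_1=(u(x)+u(y))/2$ and $v_2=(u(x)-u(y))/2$. These are centered Gaussian variables whose variances satisfy $\sigma_1^2+\sigma_2^2=(k(x,x)+k(y,y))/2\le1$. Averaging over the sample gives
\[
\widehat k(x,y)-k(x,y)=\sigma_1^2(S_1-1)-\sigma_2^2(S_2-1),\qquad NS_i\sim\chi_N^2,
\]
where a term with $\sigma_i=0$ is omitted. Thus $\Delta(x,y)\le\max_i|S_i-1|$, and the tail bound follows from \eqref{eq:chi}. It implies $\PP[\sqrt N\Delta(x,y)>s]\le4e^{-(s\wedge s^2)/8}$ for all $s>0$, which gives the moment bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We first pass from pointwise bounds to the operator norm. No independence between the threshold and the data is required.

\begin{proposition}\label{prop:any}
For every random variable $\tau\ge0$ and all $t>0$ and $p\ge1$,
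\[
\big[\E\|\widehat\CC_\tau-\CC\|^p\big]^{\frac1p}
\lesssim_p R_q^q\,\|\tau\|_p^{1-q}
+\frac1{\sqrt N}\Big(e^{-N(t\wedge t^2)/32}+\PP[\tau<t]\Big)^{\frac1{4p}}.
\]
\end{proposition}

\begin{proof}
Let $F:=\Delta\,\one\{\Delta>\tau/2\}$. We claim that, at every point of $D\times D$,
\begin{equation}\label{eq:scalar}
|\widehat k_\tau-k|\le2(|k|\wedge\tau)+F.
\end{equation}
If $|\widehat k|\ge\tau$, the left-hand side is $\Delta$. This equals $F$ unless $\Delta\le\tau/2$, in which case $|k|\ge\tau/2$ and $\Delta\le|k|\wedge\tau$. If $|\widehat k|<\tau$, the left-hand side is $|k|$. This is at most $2(|k|\wedge\tau)$ unless $|k|>2\tau$, in which case $\Delta>\tau$ and $|k|\le\tau+\Delta=(|k|\wedge\tau)+F$. This proves \eqref{eq:scalar}.

Let $f,g$ be unit vectors in $L^2(D)$. We combine \eqref{eq:scalar} with $|k|\wedge\tau\le|k|^q\tau^{1-q}$ and $2|f(x)g(y)|\le f(x)^2+g(y)^2$ to obtain
\[
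|\langle f,(\widehat\CC_\tau-\CC)g\rangle|
\le\tau^{1-q}\iint|k(x,y)|^q\big(f(x)^2+g(y)^2\big)\,dx\,dy
+\iint F(x,y)|f(x)g(y)|\,dx\,dy.
\]
The first integral is at most $2R_q^q$ by sparsity and the symmetry of $k$. Applying Cauchy--Schwarz to the second one yields
\begin{equation}\label{eq:split}
\|\widehat\CC_\tau-\CC\|\le2R_q^q\tau^{1-q}+H,
\qquad H:=\Big(\iint F^2\,dx\,dy\Big)^{1/2}.
\end{equation}

Since $D\times D$ has measure one, Jensen's inequality, Fubini's theorem, and Cauchy--Schwarz give
\[
\E H^{2p}\le\iint\E F^{2p}\,dx\,dy
\le\iint\big(\E\Delta^{4p}\big)^{1/2}\,\PP[\Delta>\tau/2]^{1/2}\,dx\,dy.
\]
At each point $(x,y)$, Lemma \ref{lem:pointwise} shows that $\E\Delta^{4p}\lesssim_pN^{-2p}$ and
\[
\PP[\Delta>\tau/2]\le\PP[\Delta>t/2]+\PP[\tau<t]\le4e^{-N(t\wedge t^2)/32}+\PP[\tau<t].
\]
To conclude, take $L^p$ norms in \eqref{eq:split} and use $\|\tau^{1-q}\|_p\le\|\tau\|_p^{1-q}$ and $\|H\|_p\le\|H\|_{2p}$.
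\end{proof}

It remains to control the threshold $\widehat\rho_N$. As in \cite[Lemma 3.4]{ACSW}, we do so by Gaussian concentration.

\begin{lemma}\label{lem:threshold}
In the setting of Theorem \ref{thm:main},
\[
\|\widehat\rho_N\|_p\lesssim_p\rho_N,
\qquad
\PP\big[\widehat\rho_N<\rho_N/4\big]\le2e^{-N(\rho_N\wedge\rho_N^2)/8}.
\]
\end{lemma}

\begin{proof}
Let $W:=\sqrt N(\widehat m-m)$. By \eqref{eq:gauss} and independence, $\E e^{\theta W}\le e^{\theta^2/2}$ for all $\theta\in\R$. Hence $\|W^2\|_p\lesssim_p1$ and, by Chernoff's bound,
\begin{equation}\label{eq:mhat}
\PP[\widehat m<m/2]\le e^{-Nm^2/8}.
\end{equation}
Since $c_0/N\le\rho_N$, we have $c_0\widehat m/\sqrt N\le(1+|W|)\rho_N$ and $c_0\widehat m^2/N\le2(1+W^2)\rho_N$. Therefore $\widehat\rho_N\le2(1+W^2)\rho_N$, which proves the first claim.

If $\widehat m\ge m/2$, then $\widehat\rho_N\ge\rho_N/4$. Moreover, $c_0\le\sqrt N$ gives $\rho_N\le N^{-1/2}\vee m\vee m^2$. The increasing map $s\mapsto s\wedge s^2$ sends these three numbers to at most $N^{-1}$, $m^2$, and $m^2$, respectively. Thus $N(\rho_N\wedge\rho_N^2)\le1+Nm^2$, and the second claim follows from \eqref{eq:mhat}.
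\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:any} with $\tau=\widehat\rho_N$ and $t=\rho_N/4$. By Lemma \ref{lem:threshold}, $\|\tau\|_p\lesssim_p\rho_N$ and
\[
e^{-N(t\wedge t^2)/32}+\PP[\tau<t]\le3e^{-N(\rho_N\wedge\rho_N^2)/512}.
\]
This gives \eqref{eq:new} with $c=1/2048$.
\end{proof}

\section{Nearly Constant Fields}\label{sec:constant}

This section shows that the difference between \eqref{eq:new} and \eqref{eq:old} for small $m$ is unavoidable.

\begin{proof}[Proof of Theorem \ref{thm:constant}]
For $x,y\in D$,
\[
m\ge\E[u(x)\vee u(y)]=\tfrac12\E|u(x)-u(y)|=\frac{\|u(x)-u(y)\|_2}{\sqrt{2\pi}}.
\]
Hence $\|u(x)-u(y)\|_2\le0.26$ for all $x,y$. By Assumption \ref{ass:main} (i) and the triangle inequality, $\|u(x)\|_2\ge0.74$ for all $x$. It follows that
\[
k(x,y)=\tfrac12\big(\|u(x)\|_2^2+\|u(y)\|_2^2-\|u(x)-u(y)\|_2^2\big)\ge0.74^2-\tfrac12\,0.26^2>\tfrac12.
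\]
Consequently, whatever the value of $\tau$,
\[
\widehat k_\tau-\widehat k\le(-\widehat k)_+\le(\Delta-\tfrac12)_+\le\tfrac12\Delta^2.
\]
The variable $\int_Du$ is centered Gaussian with variance $\sigma^2=\iint k\ge1/2$, so $\iint\widehat k=\sigma^2S$ with $NS\sim\chi_N^2$. Testing against the constant function $1$ gives
\[
\|\widehat\CC_\tau-\CC\|+\frac12\iint\Delta^2\ \ge\ \iint(k-\widehat k)=\sigma^2(1-S).
\]
The left-hand side is nonnegative, so it is also at least $\frac12(1-S)_+$. Now $\E(1-S)_+=\frac12\E|S-1|$ and $\E\Delta(x,y)^2=(k(x,x)k(y,y)+k(x,y)^2)/N\le2/N$. Therefore
\[
\E\|\widehat\CC_\tau-\CC\|\ge\frac14\E|S-1|-\frac1N.
\]
Finally, $\E(S-1)^2=2/N$ and $\E(S-1)^4=12(N+4)/N^3\le60/N^2$. By H\"older's inequality,
\[
\E|S-1|\ge\frac{(\E(S-1)^2)^{3/2}}{(\E(S-1)^4)^{1/2}}\ge\frac1{3\sqrt N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:range}]
We have already seen that \eqref{eq:new} implies \eqref{eq:old} when $m\ge1/10$. Let $m<1/10$ and write $B:=R_q^q\rho_N^{1-q}$. Under \eqref{eq:condition}, the second term of \eqref{eq:new} is at most a constant times $B$, so \eqref{eq:old} holds.

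For the converse, note that $R_q^q\ge1/2$ by Theorem \ref{thm:constant}, and that $\rho_N\le1$. Hence $1/N\le\rho_N\le2B$. If \eqref{eq:old} holds with implied constant $A$ and any $c>0$, then Theorem \ref{thm:constant} gives
\[
\frac1{12\sqrt N}\le A(B+\rho_N)+\frac1N\le(3A+2)B,
\]
which is \eqref{eq:condition}. Lastly, if $q\ge1/2$, then $B\ge\frac12N^{-(1-q)}\ge\frac12N^{-1/2}$, so \eqref{eq:condition} is automatic.
\end{proof}

\section{Small Lengthscale Regime}\label{sec:lengthscale}

In this section $L:=\log(\lambda^{-d})$, and ``for small $\lambda$'' means for $\lambda$ below a constant that depends on $K$ and $d$. We begin with the size of the expected supremum, which is found in \cite[Lemma 4.3]{ACSW} from an entropy integral. The standard argument below makes rigorous the grid heuristic of \cite[Remark 4.4]{ACSW}. It uses Sudakov's inequality \cite[Theorem 13.4]{BLM}: a centered Gaussian vector $(X_1,\dots,X_M)$ with $\E(X_i-X_j)^2\ge1$ for $i\ne j$ satisfies $\E\max_iX_i\gtrsim\sqrt{\log M}$.

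\begin{lemma}\label{lem:sup}
Under Assumptions \ref{ass:main} and \ref{ass:lengthscale}, there is a universal constant $a\in(0,1]$ such that $a\sqrt L\le m\le2\sqrt L$ for small $\lambda$.
\end{lemma}

\begin{proof}
Cover $D$ by $M=\lceil1/\lambda\rceil^d$ closed cubes of side $\lambda$ contained in $D$, and let $Z_j$ be the supremum of $u$ over the $j$th cube. After rescaling, the field on each cube has covariance $K(|x-y|)$ on $[0,1]^d$. The $Z_j$ thus have a common finite mean $m_1$ that does not depend on $\lambda$. For $\theta>0$, Jensen's inequality and \eqref{eq:gauss} give
\[
e^{\theta(m-m_1)}\le\sum_{j=1}^M\E e^{\theta(Z_j-m_1)}\le Me^{\theta^2/2}.
\]
Optimizing in $\theta$ yields $m\le m_1+\sqrt{2\log M}\le2\sqrt L$ for small $\lambda$.

For the lower bound, choose $s>0$ with $K(s)\le1/2$, which is possible since $I_q<\infty$. The grid $D\cap s\lambda\mathbb Z^d$ has at least $(s\lambda)^{-d}$ points, and distinct grid points satisfy $\E(u(x)-u(y))^2\ge2-2K(s)\ge1$. Since $\log((s\lambda)^{-d})\ge L/2$ for small $\lambda$, Sudakov's inequality completes the proof.
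\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lengthscale}]
We find $R_q$ and $\|\CC\|$ by scaling, as in \cite[Lemmas 4.1 and 4.2]{ACSW}. A change of variables gives $\int_Dk(x,y)^r\,dy\le I_r\lambda^d$ for $r\in\{q,1\}$, where $0<I_1\le I_q$. We may therefore take $R_q^q=I_q\lambda^d$, and the row integral bound used for \eqref{eq:split} gives $\|\CC\|\le I_1\lambda^d$. In the other direction, by dominated convergence,
\[
\lambda^{-d}\|\CC\|\ge\lambda^{-d}\langle1,\CC1\rangle
=\int_D\int_{(D-x)/\lambda}K(|z|)\,dz\,dx\longrightarrow I_1
\qquad\text{as }\lambda\to0.
\]
Hence $\|\CC\|\asymp I_1\lambda^d$ for small $\lambda$.

Set $c_*:=32/a$, and take $\lambda$ small enough that also $m\ge1$ and $\lambda^d\le I_1$. By Lemma \ref{lem:sup}, $N\ge4c_0^2L\ge c_0^2m^2$. Thus $c_0\le\sqrt N$ and $\rho_N=c_0m/\sqrt N\in[N^{-1/2},1]$. Since $\tau\le\widehat\rho_N$, Lemma \ref{lem:threshold} gives $\E\tau\lesssim\rho_N$, while \eqref{eq:mhat} gives $\PP[\tau<\rho_N/2]\le e^{-c_0^2m^2/8}$. Proposition \ref{prop:any} with $p=1$ and $t=\rho_N/2$ now yields
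\[
\E\|\widehat\CC_\tau-\CC\|\lesssim I_q\lambda^d\rho_N^{1-q}+\frac1{\sqrt N}\,e^{-c_0^2m^2/512}.
\]
By the choice of $c_*$, the exponential is at most $e^{-2L}=\lambda^{2d}\le I_q\lambda^d$. As $N^{-1/2}\le\rho_N^{1-q}$, the second term is at most the first. Dividing by $\|\CC\|$ and using $\rho_N\le2c_0\sqrt{L/N}$ proves \eqref{eq:lengthscale}.
\end{proof}

\section{Conclusions, Discussion, and Future Directions}\label{sec:conclusions}

We have derived the moment bounds for thresholded covariance operators from the deterministic inequality \eqref{eq:split}, a chi-squared tail bound, and Gaussian concentration for the threshold. The argument dispenses with the uniform bounds on the sample covariance function and with the negative moments of the threshold used in \cite{ACSW}. It recovers their inequality wherever it is valid and supplies the missing term for nearly constant fields. Their application to ensemble Kalman filters \cite[Theorem 2.10]{ACSW} uses covariance estimation only through the small lengthscale bounds, so the correction does not affect it.

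The proof of Proposition \ref{prop:any} uses Gaussianity only through Lemma \ref{lem:pointwise}. It would be interesting to see whether the same approach simplifies the analysis of adaptive thresholding in \cite{AS}, where the threshold varies over $D\times D$. Remark \ref{rem:deterministic} also raises the question of choosing a threshold from the data that attains the bound given there without knowledge of $R_q^q$.

\end{document}
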